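\documentclass[12pt]{amsart}
\usepackage{enumerate}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\newcommand\Eb{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Gb{\mathbb{G}}
\newcommand\Hc{\mathcal{H}}
\newcommand\Ac{\mathcal{A}}
\newcommand\Th{\widehat{T}}
\newcommand\al{\alpha}
\newcommand\be{\beta}
\newcommand\ka{\kappa}
\newcommand\si{\sigma}
\DeclareMathOperator{\Ent}{Ent}

\title{Degeneracy of the maximum cut in random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Replica symmetry breaking formulas give upper bounds on the size of the maximum cut of a random regular graph that are believed to be very accurate. We ask how many cuts attain the maximum, and what these cuts look like locally.

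For every fixed $d \geq 3$ we prove that, with probability tending to one, the random $d$-regular graph on $N$ vertices has at least $\exp(e^{-C\sqrt d}N)$ maximum cuts, where $C$ is an absolute constant. The same holds for the ground states of the symmetric $\pm J$ spin glass on this graph, whose entropy was suspected to vanish for large odd $d$. We also prove a pattern theorem: for a fixed finite tree with inner degrees $d$, each assignment of sides to the leaves appears (up to swapping the sides) linearly many times in every maximum cut, again with probability tending to one.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

The subject of this paper is the \emph{set of maximum cuts} of a random regular graph.

A \emph{cut} splits the vertices of a graph into two sides, and it is \emph{maximum} if the number of edges between the sides is as large as possible. We fix $d \geq 3$ and write $\Gb_{N,d}$ for a uniformly chosen simple $d$-regular graph on $N$ vertices, with $dN$ even. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to $1$ as $N \to \infty$.

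\begin{theorem} \label{thm:count}
There is an absolute constant $C$ such that, for every fixed $d \geq 3$, the graph $\Gb_{N,d}$ a.a.s.\ has at least $\exp\big(e^{-C\sqrt d}\,N\big)$ maximum cuts.
\end{theorem}

Only cuts of exactly the optimal size are counted here.

\subsection{Ground states}
We encode cuts by spin configurations $\tau \in \{\pm1\}^{V(G)}$. Let $\Hc_G(\tau)$ be the number of \emph{uncut} edges, that is, edges $uv$ with $\tau_u=\tau_v$. Its minimizers are called \emph{ground states}, and each maximum cut corresponds to two of them. Put
\[ f(G) := \min_\tau \Hc_G(\tau), \qquad K(G) := \#\{\tau \,:\, \Hc_G(\tau)=f(G)\} .\]
The partition function of the Ising antiferromagnet is a polynomial in $e^{-\be}$, and these two numbers describe its lowest term:
\[ Z_{G,\be} := \sum_\tau e^{-\be \Hc_G(\tau)} = K(G)\, e^{-\be f(G)} + \cdots .\]

Much is known about the exponent $f(\Gb_{N,d})$. Dembo, Montanari and Sen \cite{DMS} found its large-degree asymptotics. For fixed $d$, Coja-Oghlan, Loick, Mezei and Sorkin \cite{CLMS} turned the one-step replica symmetry breaking (RSB) prediction of \cite{ZB} into a rigorous bound, which Harangi \cite{Har} improved for $3 \leq d \leq 7$ with a second step. These RSB bounds start from the inequality $Z_{G,\be} \geq e^{-\be f(G)}$ and let $\be \to \infty$, so the coefficient $K(G)$ is discarded. Our question is how much is lost in this step. By Theorem~\ref{thm:count}, for $G=\Gb_{N,d}$ we a.a.s.\ have
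\[ e^{-C\sqrt d} \leq \frac{\log Z_{G,\be} + \be f(G)}{N} \leq \log 2 \qquad \text{for all } \be>0 .\]

\subsection{Local sources of degeneracy}
In some other models, exponential degeneracy is visible in small subgraphs. A sparse Erd\H{o}s--R\'enyi graph has linearly many isolated vertices. For lattice spin glasses one can use finite arrangements of couplings that create a tie whatever the surrounding spins are; see \cite{ARS,LV}.

No such argument is available for $\Gb_{N,d}$. It looks like the $d$-regular tree around almost every vertex. So does a connected bipartite $d$-regular graph of large girth, which has a single maximum cut. Thus we need to show that the boundary conditions causing local ties are actually chosen by a global optimum. We are not aware of an earlier proof of exponential degeneracy for any $d \geq 3$.

\subsection{The pattern theorem}
It turns out that a global optimum chooses \emph{every} boundary condition.

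\begin{definition}
A \emph{pattern of order $n \geq 1$} is a pair $(T,b)$ of the following kind. The tree $T$ has $n$ \emph{inner} vertices of degree $d$, one of which is the root, and all its other vertices are leaves. The function $b$ assigns $\pm1$ to each leaf. A \emph{filling} is a spin configuration on $T$ extending $b$. It is \emph{optimal} if it minimizes $\Hc_T$ among the fillings.

An \emph{occurrence} of $(T,b)$ in $(G,\tau)$ is an embedding of $T$ as a subgraph of $G$ such that the restriction of $\tau$ to the leaves is $b$ or $-b$. We write $X_{T,b}(G,\tau)$ for the number of vertices of $G$ that are the root of some occurrence.
\end{definition}

\begin{theorem} \label{thm:pattern}
For every $d \geq 3$ there is $c=c(d)>0$ such that the following holds a.a.s.\ for $G=\Gb_{N,d}$. For every pattern $(T,b)$ of order $n \leq c\log N$ and every spin configuration $\tau$,
\[ \Hc_G(\tau) \leq f(G) + c^n N \quad \Longrightarrow \quad X_{T,b}(G,\tau) \geq c^n N .\]
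\end{theorem}

The name is borrowed from Kesten's pattern theorem for self-avoiding walks \cite{Kes}. The theorem shows that forbidding any fixed pattern lowers the maximum cut by a linear amount. The density $c^n$ is best possible apart from the value of $c$; see Section~\ref{sec:consequences}.

In a ground state, each occurrence clearly carries an optimal filling (up to sign). The first part of the next corollary says that there is no further local obstruction.

\begin{corollary} \label{cor:local}
Fix $d \geq 3$. Each of the following holds a.a.s.\ for $\Gb_{N,d}$.
\begin{enumerate}[(i)]
\item A given optimal filling of a fixed pattern appears, up to sign, on $\Omega(N)$ disjoint copies of $T$ in some ground state. If it is the only optimal filling, then it does so in every ground state.
\item There are $e^{\Omega(N)}$ maximum cuts, and in some maximum cut the sizes of the two sides differ by $\Omega(N)$.
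\item If $d \geq 5$, then every maximum cut has a path on $\Omega(\log N)$ vertices lying entirely in one side.
\end{enumerate}
The implied constants depend only on $d$ and, in (i), on the pattern.
\end{corollary}

Aronow and Lopatto \cite{AL} recently proved that a cut with equal sides comes within $o(N)$ of the maximum. By (ii), the maximum cuts themselves are nevertheless not all close to balanced.

\subsection{Comparison with numerics}
The number of ground states has been studied numerically in the closely related \emph{symmetric $\pm J$ spin glass}. Here the edges receive independent uniform signs $J_{uv}=\pm1$. An edge is \emph{satisfied} if $\tau_u\tau_v=J_{uv}$ and \emph{violated} otherwise. We use $\Hc$, $f$ and $K$ as before, with $\Hc$ counting violated edges. (The maximum cut is the case $J \equiv -1$.)

Boettcher \cite{Boe} estimated the entropy $N^{-1}\log K$ of this model on random regular graphs. For even $d$ his values decay like $1/d$, while for odd $d \geq 9$ they are indistinguishable from zero. He left open whether the entropy for odd $d$ decays exponentially or vanishes from some degree on. The next theorem shows that neither is the case.

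Let $h_2$ denote the binary entropy function in bits, and define $p_d \in (0,1/2)$ by $h_2(p_d)=1-2/d$.

\begin{theorem} \label{thm:glass}
Fix $d \geq 3$ and let $k=\lfloor d/2 \rfloor$. Put $m=1$ for even $d$ and $m=2$ for odd $d$. For every $\varepsilon>0$, the symmetric $\pm J$ spin glass on $\Gb_{N,d}$ a.a.s.\ satisfies
\[ \frac{\log_2 K}{N} \geq s_d-\varepsilon, \qquad \text{where } s_d := \frac1m \left[ \binom{2k}{k} \Big(\frac{p_d}{2}\Big)^k \right]^m .\]
Moreover, $s_d \geq e^{-C\sqrt d}$ for an absolute constant $C$.
\end{theorem}

For instance, $p_4>0.11$ gives $N^{-1}\log K>0.0125$ for $d=4$, against the estimate $0.038$ in \cite{Boe}. We do not determine the true order of the entropy in $d$ for either model.

\subsection{Implanting}
Our proofs enlarge the graph by deleting a few edges and attaching new vertices to the loose ends. This is the basic operation of the cavity method \cite{MP}. In general it may rearrange the ground state completely. It is a standard observation, however, that a ground state remains a ground state when an \emph{uncut} edge is deleted.

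We use the fact that the deleted edge then acts as an extra constraint, much like the negative edges of the interpolation scheme in \cite{CLMS}. Such constraints can close cycles through the new vertices. Hence we can build a rigid gadget without adding the short cycles that would make the graph atypical. A switching count, in the spirit of \cite{Wor}, then shows that graphs with few occurrences are rare. The only input about the optimum is an upper bound on the maximum cut, which supplies the uncut edges.

Theorem~\ref{thm:pattern} and its corollary are proved in Section~\ref{sec:implant}. In Section~\ref{sec:sharper} we use much smaller gadgets to obtain Theorems~\ref{thm:count} and~\ref{thm:glass}.

\section{Configuration model and uncut edges} \label{sec:conf}

Let $\Omega_N$ be the set of the $(dN-1)!!$ pairings of the half-edges $\{1,\ldots,N\}\times\{1,\ldots,d\}$, and let $\Pb_N$ be the uniform measure on it. We view a pairing as a $d$-regular multigraph, in which loops are always uncut. An \emph{oriented edge} is an edge with an ordering of its two half-edges. The multigraph is simple with probability bounded away from zero, and conditioned on this event it is distributed as $\Gb_{N,d}$; see \cite{Wor}. We may therefore prove all our results, with or without signs, for random pairings.

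We need two routine estimates. The first is a crude upper bound on the maximum cut.

\begin{lemma} \label{lem:uncut}
For every $d \geq 3$ there is $\rho>0$ such that $\Pb_N(f<\rho N) \leq e^{-\rho N}$ for all large $N$.
\end{lemma}

\begin{proof}
Fix $\tau$ and a set of $2j$ half-edges, and condition on these being paired among themselves. Write $r=dN/2-j$. The other $r$ edges are all cut with probability at most
\[ \frac{r!}{(2r-1)!!} = 2^r \binom{2r}{r}^{-1} \leq (dN+1)\,2^{-r} .\]
Therefore
\[ \Pb_N(f<\rho N) \leq (dN+1)\, 2^{N-dN/2} \sum_{j<\rho N} \binom{dN}{2j} 2^j .\]
Here $2^{N-dN/2} \leq 2^{-N/2}$, and the exponential growth rate of the sum tends to $0$ with $\rho$.
\end{proof}

The second estimate is useful for large $d$. Given $\tau$, call an edge a \emph{plus edge} or a \emph{minus edge} if both of its endpoints have spin $+1$ or $-1$, respectively. Let $p_+$, $p_-$ and $p_0$ be the proportions of plus, minus and cut edges.

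\begin{lemma} \label{lem:proportions}
Let $\eta=5/\sqrt d$. A.a.s.\ every ground state satisfies
\[ p_+p_- \geq \tfrac1{16}-4\eta \qquad \text{and} \qquad p_0 \leq \tfrac12+2\eta .\]
\end{lemma}

\begin{proof}
We use \cite[Theorem 2.19]{Wor}: if a function $\varphi$ on $\Omega_N$ changes by at most $a$ whenever the half-edges of two edges are re-paired, then
\[ \Pb_N\big(|\varphi-\Eb\varphi| \geq t\big) \leq 2\exp\big(-t^2/(dNa^2)\big) .\]
Fix $\tau$, and let $\al_\pm$ be the proportion of vertices of spin $\pm1$. The number of plus edges has mean $\al_+^2 dN/2+O(1)$. Take $a=2$ and $t=2N\sqrt d$, and sum over the $2^N$ configurations. We get that a.a.s.\ $|p_\pm-\al_\pm^2| \leq \eta$ for all $\tau$. In particular $|p_0-2\al_+\al_-| \leq 2\eta$, which gives the bound on $p_0$.

Comparing a ground state with a balanced configuration, we see that it has $p_0 \geq 1/2-2\eta-o(1)$. Hence $\al_+\al_- \geq 1/4-3\eta$, and so $p_+p_- \geq (\al_+\al_-)^2-2\eta \geq 1/16-4\eta$.
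\end{proof}

\section{Implanting a pattern} \label{sec:implant}

In this section $(T,b)$ is a pattern of order $n$, and $X=X_{T,b}$. We write $[\,\cdot\,]$ for the indicator of a statement.

\subsection{The gadget}
Attach $d-1$ new leaves to each leaf $w$ of $T$ with $b_w=+1$, and call the resulting tree $\Th$. Let $h$ be the minimum of $\Hc_{\Th}$ over the configurations that are $-1$ on all leaves of $\Th$. Every minimizer equals $b$ on the leaves of $T$. Indeed, if $b_w=+1$ and $w$ had spin $-1$, then flipping $w$ would lower $\Hc_{\Th}$ by at least $d-2$.

For each inner vertex $t$ of $\Th$ take $d-1$ further vertices $t^1,\ldots,t^{d-1}$, called \emph{shadows}. For a leaf $t$ of $\Th$ put $t^j=t$. For each edge $st$ of $\Th$ and each $j \in \{1,\ldots,d-1\}$, we call the pair $s^jt^j$ a \emph{link of index $j$}. So the links of a given index form a copy of $\Th$ that shares its leaves with $\Th$.

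The \emph{gadget} $\Gamma$ consists of $\Th$, the shadows and the links. At each of its vertices, the tree edges and links number $d$ in total. Let $M$ be the number of vertices of $\Gamma$, let $M_0$ be the number of vertices of $\Th$, and list the links as $u_1v_1,\ldots,u_Lv_L$. Then
\begin{equation} \label{eq:sizes}
dM/2 = L+M_0-1 \qquad \text{and} \qquad M,L=O_d(n) .
\end{equation}
In the energy of the gadget, the links prefer \emph{equal} spins:
\[ \Hc_\Gamma(\si) := \Hc_{\Th}(\si) + \sum_{i=1}^L [\si_{u_i} \neq \si_{v_i}] .\]
Let $\si^*$ be a minimizer from the definition of $h$, extended by $-1$ on the shadows. Then $\Hc_\Gamma(\si^*)=h$, and $\si^*$ is $-1$ at both ends of every link.

\begin{lemma} \label{lem:gadget}
Every $\si$ satisfies $\Hc_\Gamma(\si) \geq h$. If equality holds, then $\si$ restricts to $b$ or $-b$ on the leaves of $T$.
\end{lemma}

\begin{proof}
Choose the index $j$ that has the fewest links with unequal spins, and let $\ka$ be their number. Define $\si'_t := -\si_t\si_{t^j}$ for $t \in V(\Th)$. Then $\si'$ is $-1$ on the leaves of $\Th$, and $\si'_s\si'_t=\si_s\si_t$ for all but $\ka$ edges $st$ of $\Th$. Hence $\Hc_{\Th}(\si) \geq h-\ka$, and
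\[ \Hc_\Gamma(\si) \geq h-\ka+(d-1)\ka = h+(d-2)\ka .\]
If $\Hc_\Gamma(\si)=h$, then $\ka=0$. So $\si$ is constant on the leaves of $\Th$, and $\Hc_{\Th}(\si)=h$. Thus $\si$ or $-\si$ restricts to a minimizer from the definition of $h$.
\end{proof}

\subsection{The surgery}
Let $G$ be a $d$-regular multigraph, and let $x_1y_1,\ldots,x_Ly_L$ be distinct edges of $G$, each with an orientation. To \emph{implant} $\Gamma$ along these edges, delete them, add the tree $\Th$ and the shadows, and add the edges $u_ix_i$ and $v_iy_i$ for each $i$. The links themselves are not added. The result $G'$ is again $d$-regular.

For any spins we have
\[ [\si_{u_i}=\si_{x_i}] + [\si_{x_i} \neq \si_{y_i}] + [\si_{y_i}=\si_{v_i}] \geq [\si_{u_i} \neq \si_{v_i}] ,\]
since $\si_{u_i}=-\si_{x_i}=-\si_{y_i}=\si_{v_i}$ when the left side vanishes. Summing over $i$, we obtain
\begin{equation} \label{eq:key}
\Hc_{G'}(\si) \geq \Hc_G(\si)+\Hc_\Gamma(\si)-L
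\end{equation}
for every configuration $\si$ on $G'$. Equality holds if every $x_i,y_i$ has spin $+1$ and every $u_i,v_i$ has spin $-1$.

An occurrence that is present in only one of $G$ and $G'$ contains a gadget vertex or one of the $x_i,y_i$. Its root is within distance $n$ of that vertex. Consequently,
\begin{equation} \label{eq:lip}
|X(G',\si)-X(G,\si)| \leq R, \qquad \text{where } R := (M+2L)\,d^{n+1} .
\end{equation}

We want to control all configurations of low energy at once, so we consider those that are best at avoiding the pattern. Let
\[ Y(G) := \min_\tau \Big( X(G,\tau) + 3R\big(\Hc_G(\tau)-f(G)\big) \Big) ,\]
and call the minimizers \emph{extremal}. An extremal $\tau$ satisfies $X(G,\tau) \leq Y(G)$, and $-\tau$ is extremal as well.

\begin{lemma} \label{lem:surgery}
Let $G'$ be obtained by implanting $\Gamma$ along plus edges of an extremal configuration $\tau$ of $G$. Then $Y(G') \leq Y(G)+R$, and the implanted copy of $T$ is an occurrence in every extremal configuration of $G'$.
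\end{lemma}

\begin{proof}
The extremal configurations of $G$ are the minimizers of $W_G := X(G,\cdot)+3R\,\Hc_G$, and $Y(G)=\min W_G-3Rf(G)$. Set $w := W_G(\tau)+3R(h-L)$.

Extend $\tau$ by $\si^*$ on the gadget. The equality case of \eqref{eq:key} and the bound \eqref{eq:lip} give
\begin{equation} \label{eq:Wupper}
\min W_{G'} \leq w+R .
\end{equation}
By \eqref{eq:key} and Lemma~\ref{lem:gadget} we also have $f(G') \geq f(G)+h-L$. Together these yield $Y(G') \leq Y(G)+R$.

Now suppose that the implanted copy of $T$ is not an occurrence in $\si$. Then $\Hc_\Gamma(\si) \geq h+1$ by Lemma~\ref{lem:gadget}, so
\[ W_{G'}(\si) \geq W_G(\si)-R+3R(h+1-L) \geq w+2R .\]
By \eqref{eq:Wupper}, such a $\si$ is not extremal.
\end{proof}

\subsection{Counting the surgeries}
From now on $\rho$ is the constant of Lemma~\ref{lem:uncut}.

\begin{lemma} \label{lem:recursion}
There are $B$ and $N_0$, depending only on $d$, such that for all $N \geq \max(N_0,M,4L/\rho)$ and $t \geq 0$,
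\[ \Pb_N(Y \leq t) \leq B^n\,\frac{t+R}{N}\; \Pb_{N+M}(Y \leq t+R) + e^{-\rho N} .\]
\end{lemma}

\begin{proof}
At each vertex of $\Gamma$, fix a numbering of its tree edges and links by $1,\ldots,d$. These will be the numbers of its half-edges. Let
\[ \Ac := \{G \in \Omega_N : Y(G) \leq t,\ f(G) \geq \rho N\}, \quad \Ac' := \{G' \in \Omega_{N+M} : Y(G') \leq t+R\} .\]
For each $G \in \Ac$ fix an extremal configuration with at least $\rho N/2$ plus edges. There is one, because we may flip all spins.

A \emph{surgery} consists of a graph $G \in \Ac$, a sequence of $L$ distinct plus edges with orientations, and an injective labelling of $V(\Gamma)$ by elements of $\{1,\ldots,N+M\}$. We implant $\Gamma$ and give the remaining labels to the vertices of $G$ in increasing order. By Lemma~\ref{lem:surgery}, the outcome belongs to $\Ac'$. The number of surgeries is at least
\[ |\Ac|\,(\rho N-2L)^L N^M \geq |\Ac|\,(\rho N/2)^L N^M .\]

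Conversely, fix $G' \in \Ac'$ and one extremal configuration $\si$ of $G'$. A surgery with outcome $G'$ is determined by its labelling of $V(\Gamma)$, since the labelling tells us how to undo it. By Lemma~\ref{lem:surgery}, there are at most $X(G',\si) \leq t+R$ possibilities for the label of the root. This label determines the labels of all vertices of $\Th$, because we can follow the numbered half-edges in $G'$. Each of the $M-M_0$ shadows has at most $2N$ possible labels. Hence
\[ |\Ac|\,(\rho N/2)^L N^M \leq |\Ac'|\,(t+R)\,(2N)^{M-M_0} .\]
By \eqref{eq:sizes} we have $|\Omega_{N+M}|/|\Omega_N| \leq (2dN)^{L+M_0-1}$. Therefore
\[ \Pb_N(\Ac) \leq 2^{M-M_0}(2d)^{L+M_0-1}(2/\rho)^L\; \frac{t+R}{N}\; \Pb_{N+M}(\Ac') .\]
The constant factor is at most $B^n$ by \eqref{eq:sizes}. It remains to apply Lemma~\ref{lem:uncut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
Increase $B \geq 2$ so that $M$, $L$, $R$ and the number of non-isomorphic patterns of order $n$ are all at most $B^n$. Let $N$ be large, and consider a pattern with $B^n \leq N^{1/4}$. Set
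\[ t := \frac{N}{4B^n}, \qquad r := \lfloor t/R \rfloor \geq \frac{\sqrt N}{4}-1, \qquad \pi_j := \Pb_{N+jM}(Y \leq t+jR) .\]
For $0 \leq j<r$ we have $t+(j+1)R \leq 2t$. So Lemma~\ref{lem:recursion} gives $\pi_j \leq \pi_{j+1}/2+e^{-\rho N}$, and hence
\[ \Pb_N(Y \leq t) = \pi_0 \leq 2^{-r}+2e^{-\rho N} .\]
There are at most $2N^{1/4}$ patterns with $B^n \leq N^{1/4}$. Thus a.a.s.\ $Y(G)>N/(4B^n)$ for all of them. On this event, every $\tau$ with $\Hc_G(\tau) \leq f(G)+N/(24B^{2n})$ satisfies
\[ X(G,\tau) \geq Y(G)-3R\,\frac{N}{24B^{2n}} \geq \frac{N}{8B^n} .\]
The theorem follows with $c=\min\big\{1/(24B^2),\,1/(4\log B)\big\}$.
\end{proof}

\subsection{Specific patterns} \label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Fix a pattern and take any ground state. The roots of two intersecting occurrences are within distance $2n$. Using Theorem~\ref{thm:pattern}, we can therefore greedily select $r=\Omega(N)$ vertex-disjoint occurrences. Every edge at an inner vertex of an occurrence belongs to that occurrence. So each occurrence carries an optimal filling (up to sign), and replacing these fillings independently by arbitrary optimal ones gives another ground state. This proves (i).

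For (ii) we choose the pattern according to the parity of $d$.
\begin{itemize}
\item For even $d$, let $T$ be a star with $d/2$ leaves of each sign. Both fillings are optimal.
\item For odd $d$, let $T$ be the ball of radius $2$ in the $d$-regular tree, where each neighbor of the root has $(d-1)/2$ leaves of each sign. The leaf edges contribute the same amount to every filling. So the optimal fillings are the two proper colorings of the inner star, whose spins add up to $\pm(d-1)$.
\end{itemize}
In both cases we get $2^r$ ground states. The spin sums of two of them differ by at least $2r$, so one of these sums has absolute value at least $r$.

For (iii), let the inner vertices of $T$ form a path on $\lfloor c\log N \rfloor$ vertices, and let $b \equiv +1$. Each inner vertex is adjacent to at least three leaves and to at most two other vertices. Hence the only optimal filling is $-1$ along the whole path.
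\end{proof}

\begin{remark*}
The density in Theorem~\ref{thm:pattern} has to be exponentially small in $n$. Let $a_r$ be the number of $\pm1$ labellings of the leaves of the $(d-1)$-ary tree of depth $r$, up to automorphisms. Then $a_1=d$ and $a_{r+1} \geq a_r^{d-1}/(d-1)!$, so by induction
\[ a_r \geq (d-1)\Big(\frac{d}{d-1}\Big)^{(d-1)^{r-1}} .\]
It follows that a ball with $n$ inner vertices, rooted at its center, has $e^{\Omega(n)}$ boundary conditions up to automorphisms and sign. A vertex of $G$ can be the root of an occurrence for at most one of them.
\end{remark*}

\section{Smaller gadgets} \label{sec:sharper}

The gadget $\Gamma$ forces its pattern in all extremal configurations, and for large $d$ this rigidity is expensive. To count ground states it is enough to follow a uniformly random one. Then one or two new vertices suffice.

We treat the two models together. Thus $\Sigma_N$ is either $\Omega_N$ (with $J \equiv -1$) or the set of pairings with a sign on each edge, and $\Pb_N$ is the uniform measure on $\Sigma_N$. Let $k$ and $m$ be as in Theorem~\ref{thm:glass}, and put $\ell := mk$. Since $dm/2=\ell+m-1$, we have
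\begin{equation} \label{eq:ratio}
\frac{|\Sigma_{N+m}|}{|\Sigma_N|} \sim
\begin{cases}
(dN)^{\ell+m-1} & \text{for the maximum cut;} \\
(2dN)^{\ell+m-1} & \text{for the spin glass.}
\end{cases}
\end{equation}

\subsection{A general bound}
For even $d$, a \emph{core} is a vertex without loops. For odd $d$, it is a pair of loopless vertices joined by exactly one edge, the \emph{core edge}. In both cases $2k$ edges leave the core at each of its $m$ vertices. A core is \emph{free} in $\tau$ if at each of its vertices exactly $k$ of these edges are violated.

Whether a core is free depends only on the spins outside it. Given the spins of a ground state outside a free core, there are exactly two ways to complete them to a ground state.

For $G' \in \Sigma_{N+m}$, the \emph{last core} is the vertex $N+1$ if $d$ is even. If $d$ is odd, it is the pair $N+1,N+2$ joined by the half-edges $(N+1,d)$ and $(N+2,d)$. Let $\psi(G')$ be the proportion of the ground states of $G'$ in which the last core is free. We put $\psi(G')=0$ if $G'$ does not contain this core.

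\begin{lemma} \label{lem:entropy}
For $t \geq 0$ and $\Ac' := \{G' \in \Sigma_{N+m} : \log_2 K(G') \leq t\}$ we have
\[ \sum_{G' \in \Ac'} \psi(G') \leq \frac{mt}{N(dN)^{m-1}}\, |\Ac'| .\]
\end{lemma}

\begin{proof}
We begin with a standard entropy estimate. Let $\tau$ be a uniformly random ground state of $G' \in \Ac'$, and let $\Ent$ denote Shannon entropy in bits. For each core $F$, the chain rule gives
\[ \Pb(F \text{ is free}) \leq \Ent(\tau_F \mid \tau_{V(G') \setminus F}) \leq \sum_{v \in F} \Ent(\tau_v \mid \tau_1,\ldots,\tau_{v-1}) .\]
Each vertex lies in at most $d^{m-1}$ cores. So the expected number of free cores is at most $d^{m-1}\Ent(\tau) \leq d^{m-1}t$.

For even $d$, there are $N+1$ possible positions of a core. For odd $d$, a position is a pair of half-edges at distinct vertices, and there are $d^2\binom{N+2}{2}$ of these. Relabelling vertices and half-edges preserves $\Ac'$ and acts transitively on positions. Hence all positions contribute equally to the sum over $\Ac'$, and the claim follows by dividing by their number.
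\end{proof}

\begin{lemma} \label{lem:general}
Let $\mathcal{G}_N \subseteq \Sigma_N$ satisfy $\Pb_N(\mathcal{G}_N) \to 1$. Suppose that to each $G \in \mathcal{G}_N$ and each ground state $\tau$ of $G$ we assign a list of at least $a_N$ pairs $(G',\tau')$, with repetitions allowed, such that:
\begin{enumerate}[(a)]
\item $\tau'$ is a ground state of $G' \in \Sigma_{N+m}$ in which the last core is free;
\item $K(G') \leq 2K(G)$;
\item no pair $(G',\tau')$ appears more than $b_N$ times in all the lists together.
\end{enumerate}
Suppose further that
\[ \frac{a_N\,(dN)^{m-1}}{2b_N} \cdot \frac{|\Sigma_N|}{|\Sigma_{N+m}|} \to \lambda>0 .\]
Then for every $0<s<\lambda/m$ we a.a.s.\ have $\log_2 K>sN$.
\end{lemma}

\begin{proof}
Consider the lists of those $G \in \mathcal{G}_N$ that have $\log_2 K(G) \leq t$. Give each entry the weight $1/K(G)$, which is at most $2/K(G')$ by (b). Adding up the weights in two ways, we get
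\[ a_N\, \#\{G \in \mathcal{G}_N : \log_2 K(G) \leq t\} \leq 2b_N \sum_{G' :\, \log_2 K(G') \leq t+1} \psi(G') .\]
By Lemma~\ref{lem:entropy} it follows that, uniformly in $t \geq 0$,
\[ \Pb_N(\log_2 K \leq t) \leq (1+o(1))\, \frac{m(t+1)}{\lambda N}\; \Pb_{N+m}(\log_2 K \leq t+1) + o(1) .\]
Start from $t=sN$ and apply this $r$ times, with $r$ fixed. We obtain
\[ \limsup_{N \to \infty} \Pb_N(\log_2 K \leq sN) \leq (ms/\lambda)^r .\]
Now let $r \to \infty$.
\end{proof}

In both applications we start by adding the last core to $G$. At each core vertex we then divide the $2k$ unused half-edges into a set of $k$ ordered pairs, called \emph{slots}. This gives $\ell$ slots, and it can be done in $\big((2k)!/k!\big)^m$ ways.

\subsection{The spin glass}

\begin{proof}[Proof of Theorem~\ref{thm:glass}]
Fix $0<p<p_d$ and let $\mathcal{G}_N=\{f \geq p\,dN/2\}$. For a fixed $\tau$, the number of violated edges is binomial with parameters $dN/2$ and $1/2$. So the complement of $\mathcal{G}_N$ has probability at most $2^{N-(1-h_2(p))dN/2}$, which tends to $0$.

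Let $\tau$ be a ground state of $G \in \mathcal{G}_N$. Choose the slots, and extend $\tau$ to the core in any of the $2^m$ ways to get $\tau'$. Assign distinct violated edges, with orientations, to the slots. If a slot at $u$ is assigned $xy$, then delete $xy$, join the first half-edge of the slot to $x$, and join the second to $y$. Choose the new signs so that in $\tau'$ the edge $ux$ is satisfied, $uy$ is violated, and the core edge (if there is one) is satisfied. The number of choices is at least
\[ a_N = 2^m \big((2k)!/k!\big)^m (p\,dN-2\ell)^\ell .\]

We have $J_{ux}J_{uy}=-\tau_x\tau_y=J_{xy}$. So any configuration $\si$ that violates $xy$ also violates $ux$ or $uy$, and
\[ \Hc_{G'}(\si) \geq \Hc_G(\si) + [\si \text{ violates the core edge}] ,\]
where the last term is absent for even $d$. On the other hand, $\Hc_{G'}(\tau')=\Hc_G(\tau)=f(G)$. This proves (a). It also shows that every ground state of $G'$ restricts to a ground state of $G$ and satisfies the core edge, which gives (b).

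Given $(G',\tau')$, we recover all the choices once we know how the $k$ satisfied and $k$ violated outgoing edges are matched at each core vertex. So (c) holds with $b_N=(k!)^m$. By \eqref{eq:ratio},
\[ \lambda = \binom{2k}{k}^m \Big(\frac p2\Big)^{\ell} .\]
Lemma~\ref{lem:general} now gives the first statement if we take $p$ close to $p_d$.

Finally, Pinsker's inequality gives $p_d \geq 1/2-\sqrt{(\log 2)/d}$, and $\binom{2k}{k} \geq 4^k/(d+1)$. Hence
\[ s_d \geq \frac{(2p_d)^d}{2(d+1)^2} \geq e^{-C\sqrt d} . \qedhere \]
\end{proof}

\subsection{The maximum cut}
For the maximum cut we cannot choose the signs of the new edges. Instead, we spend two uncut edges on each slot.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Corollary~\ref{cor:local}(ii), any finite set of degrees can be handled by increasing $C$. So we may assume that $\eta=5/\sqrt d \leq 1/128$. Let $\mathcal{G}_N$ be the event in Lemma~\ref{lem:proportions}.

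Let $\tau$ be a ground state of $G \in \mathcal{G}_N$. Choose the slots, and extend $\tau$ by one of the two proper colorings of the core to get $\tau'$. To each slot assign an oriented plus edge $xy$ and an oriented minus edge $x'y'$, using no edge twice. Delete these two edges, join the first half-edge of the slot to $x$ and the second to $x'$, and join $y$ to $y'$. There are $p_\pm dN$ oriented plus and minus edges, respectively. So we may take
\[ a_N \sim 2\big((2k)!/k!\big)^m \big(\tfrac1{16}-4\eta\big)^\ell (dN)^{2\ell} .\]

For a slot at $u$ and any configuration $\si$,
\[ [\si_u=\si_x] + [\si_x \neq \si_y] + [\si_y=\si_{y'}] + [\si_{y'} \neq \si_{x'}] + [\si_{x'}=\si_u] \geq 1 .\]
Indeed, otherwise the spin would change exactly three times along the closed sequence $u,x,y,y',x',u$. Summing over the slots, we get
\[ \Hc_{G'}(\si) \geq \Hc_G(\si)-\ell + [\text{the core edge is uncut in } \si] .\]
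In $\tau'$, the edge $yy'$ and exactly one of $ux$, $ux'$ are cut. So the core is free and $\Hc_{G'}(\tau')=f(G)-\ell$. Properties (a) and (b) follow as in the previous proof.

Given $(G',\tau')$, the slots are determined by matching, at each core vertex, the $k$ outgoing edges that lead to spin $+1$ with the $k$ that lead to spin $-1$. It remains to specify the cut edge $yy'$ of each slot, whose orientation is determined by $\tau'$. Since $\tau'$ cuts only $O_d(1)$ more edges than $\tau$, property (c) holds with
\[ b_N \sim (k!)^m \Big(\big(\tfrac12+2\eta\big)\frac{dN}{2}\Big)^\ell .\]
By \eqref{eq:ratio},
\[ \lambda = \binom{2k}{k}^m \left( \frac14 \cdot \frac{1-64\eta}{1+4\eta} \right)^{\ell} \geq \frac{e^{-132\eta d}}{(d+1)^2} = e^{-O(\sqrt d)} ,\]
where we used $\ell \leq d$ and the inequality $1-x \geq e^{-2x}$ for $0 \leq x \leq 1/2$. Lemma~\ref{lem:general} completes the proof.
\end{proof}

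\end{document}
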